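# Error probability at the boundary in quantum tomography: fractional orders and a sharp dimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomography of rank-deficient states with a fixed, informationally complete, single-copy tester, using infidelity as the loss. We find a rate of decrease of the error probability that maximum likelihood achieves. No estimator beats it by more than a constant factor at both the true state and a neighboring state. At threshold $\delta$, this rate is of order $\delta$ or $\delta^2$ when the tester has finitely many outcomes. With infinitely many outcomes, every order $\delta^{1+a}$, $0<a<1$, occurs. For each rank, we determine the largest Hausdorff dimension of the set of supports at which one tester can reach a given order along a sequence of thresholds. For pure states in dimension $d$ it is $2a(d-1)$, and it is attainable at all small thresholds. For mixed states the formula can be nonlinear in $a$. As an example, one ancilla-assisted tester gives the rate $\delta^{3/2}$ at every unitary qubit gate. At almost every gate this order is optimal, while without an ancilla, or in higher dimension, the order $\delta^2$ cannot be improved.

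## I. Introduction

Experiments in quantum information usually aim at pure states and unitary gates. These objects lie on the boundary of their parameter spaces, where the usual asymptotic statistics does not apply. This paper asks how well a fixed measurement apparatus, or *tester*, can perform there.

Sugiyama, Turner and Murao [1] evaluated testers by the probability that the loss exceeds a threshold $\delta$ after $N$ trials. For an informationally complete tester, a full-rank state and a smooth loss such as the infidelity, they showed that the best exponential rate is asymptotically proportional to $\delta$. Maximum likelihood attains it. They left the boundary open, and they argued that finite sample spaces suffice in practice.

Later work showed that the boundary behaves differently. Fixed testers typically give infidelity $N^{-1/2}$ near pure states, while adaptive schemes restore $N^{-1}$ [2,3]. The faster scaling is tied to outcomes that are orthogonal to the true state [4,5]. Related obstructions hold for the minimax relative entropy risk [6] and for the uniform POVM [7]. The finite-sample effect of the boundary on a qubit is analyzed in [8]. Optimal rate functions for covariant collective measurements were found recently [9], but they do not describe a fixed single-copy tester.

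A finite tester can be aligned with only finitely many supports. A tester with infinitely many outcomes can be approximately aligned with a continuum of them. We determine the resulting trade-off between the order of the rate and the size of the set of supports, in every dimension and for every rank. We know of no earlier result of this kind.

Several ingredients are classical. Theorem 1 applies the Hellinger method [10–12], and fractional rates caused by singular densities are familiar in statistics [13]. Our extremal sets are of Jarník–Besicovitch type, and their dimension has the form known for limsup sets of rectangles [14]. Counting transversal tuples is an idea from multilinear Kakeya theory [15]. The main new step is a covering bound that holds for every POVM and matches these constructions.

Sections II and III fix the setting. Section IV gives the theorems and an example, and Secs. V and VI contain a discussion and a summary. The proofs are in the Appendix.

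## II. Overview of quantum tomography

Any POVM on $\mathbb C^d$ can be written as $E_\omega\,d\mu(\omega)$, where

$$E_\omega\ge0,\qquad \operatorname{Tr}E_\omega=1,\qquad \int E_\omega\,d\mu=I .$$

The measure $\mu$ has total mass $d$. A state $\rho$ gives the outcome density $p_\rho(\omega)=\operatorname{Tr}\rho E_\omega\le1$. The same tester is used in all $N$ trials. It may include a random choice of setting, which is then part of the outcome.

Testers for states are assumed informationally complete. By equivalence of norms, this gives $\|\rho-\sigma\|_1\le C\|p_\rho-p_\sigma\|_{L^1}$.

The loss is the infidelity

$$\Delta(\rho,\sigma)=1-f(\rho,\sigma)^2,\qquad f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1 .$$

Its square root is a metric [16].

The true state has rank $r<d$ and support projector $P$, and we put $m=d-r$. Such projectors form a manifold of real dimension $2rm$. We metrize it by the operator norm and write $\dim_H$ for Hausdorff dimension.

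The constants $c,C>0$ may depend on $d$, the tester and the true state, but never on $N$ or $\delta$. The symbol $\asymp$ means equality up to such constants.

## III. Overview of classical statistical estimation

For an estimator $\hat\rho_N$, define the error probability and its upper rate by

$$\mathcal E_N(\rho,\delta)=\Pr\nolimits_\rho\{\Delta(\hat\rho_N,\rho)>\delta\},\qquad 
R(\rho,\delta)=\limsup_{N\to\infty}\Big(-\frac1N\log\mathcal E_N(\rho,\delta)\Big).$$

The estimator is *consistent* if $\mathcal E_N(\rho,\delta)\to0$ for all $\rho$ and $\delta>0$. Let $K(\sigma\|\rho)$ be the Kullback–Leibler divergence of $p_\sigma$ from $p_\rho$, and let

$$h^2(\rho,\sigma)=\int(\sqrt{p_\rho}-\sqrt{p_\sigma})^2d\mu .$$

Informational completeness and monotonicity of the fidelity give $c\|\rho-\sigma\|_1^2\le h^2\le2\Delta$.

We use two standard bounds. Bahadur's bound [17] says that a consistent estimator satisfies

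$$R(\rho,\delta)\le K(\sigma\|\rho)\quad\text{whenever }\Delta(\sigma,\rho)>\delta. \tag{1}$$

Le Cam's bound [10] says that every estimator satisfies

$$\mathcal E_N(\rho,\delta)+\mathcal E_N(\sigma,\delta)\ge\tfrac12(1-h^2/2)^{2N}\quad\text{whenever }\Delta(\sigma,\rho)>4\delta. \tag{2}$$

At the boundary, (1) can be vacuous. Take the six-state POVM, report $|{\uparrow_z}\rangle$ if the outcome $\downarrow_z$ never occurs, and otherwise use maximum likelihood. This estimator is consistent and never errs at $|{\uparrow_z}\rangle$.

To exclude such cases when using (1), we call $P$ *regular* if

$$\int|\log\operatorname{Tr}PE_\omega|^q\,d\mu<\infty\quad\text{for every }q\ge1 .$$

## IV. Main result and analysis

### A. Main theorem

For a unit vector $\phi\in\ker P$, put $e_\phi=\langle\phi|E_\omega|\phi\rangle$. With the convention $0/0=0$, define

$$W_{P,\phi}(\delta)=\int\frac{\delta^2e_\phi^2}{\operatorname{Tr}PE_\omega+\delta e_\phi}\,d\mu,\qquad W_P(\delta)=\min_\phi W_{P,\phi}(\delta).$$

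For both functions, $W/\delta$ is nondecreasing and $W/\delta^2$ is nonincreasing. Since $\int e_\phi\,d\mu=1$, the Cauchy–Schwarz inequality gives the first bound below, and the second is immediate:

$$\delta^2/d\le W_P(\delta)\le\delta\qquad(0<\delta\le1). \tag{3}$$

The function $W_P$ is the rate at the boundary, in the following sense.

**Theorem 1.** *Let $\rho$ be rank deficient with support $P$, and let $0<\delta\le1/10$.*

1. *Maximum likelihood satisfies $\mathcal E_N(\rho,\delta)\le CN^{2d^2}e^{-cNW_P(\delta)}$.*
2. *There is a state $\sigma$ with $\Delta(\sigma,\rho)=5\delta$ such that every estimator satisfies $\mathcal E_N(\rho,\delta)+\mathcal E_N(\sigma,\delta)\ge\frac12e^{-CNW_P(\delta)}$ for all $N$.*
3. *If $P$ is regular, every consistent estimator satisfies $R(\rho,\delta)\le C_\eta\delta^{-\eta}W_P(\delta)$ for each $\eta>0$.*

We therefore define the *order* of the tester at $P$ by

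$$u(P)=\liminf_{\delta\to0}\frac{\log W_P(\delta)}{\log\delta}\in[1,2].$$

A smaller order is better. The limit inferior credits the tester with its best sequence of thresholds.

For $0\le a<1$, put $b=1-a$ and define

$$\Phi(x,y)=\sum_{j=1}^m\Big[\min\{ry,\;x_j-b\}+r(y-x_j)_+\Big],$$

$$D(a)=2\max_{x\in[b,1]^m}\ \min_{y\in[b,1]}\frac{\Phi(x,y)}{y}. \tag{4}$$

**Theorem 2.** *Fix $d$ and a rank $1\le r<d$.*

1. *For every tester and every $0\le a<1$,*
$$\dim_H\{P:\ u(P)\le1+a\}\le D(a).$$
2. *One explicit tester with countably many outcomes attains equality for all $a$ simultaneously. It still does so if only regular $P$ are counted.*
3. *For each $0<a<1$, some tester has $W_P(\delta)\asymp\delta^{1+a}$ for all $0<\delta\le1$, on a set of regular $P$ of dimension $2am$.*

The proofs use six lemmas. Lemma 1 identifies $W_P$ with a Hellinger modulus, and Lemma 2 bounds the error of maximum likelihood. These give Theorem 1. Lemma 3 shows that a support with a large rate must be nearly orthogonal to many transversal tuples of outcomes. Lemma 4 counts how many supports can share those tuples. Lemmas 5 and 6 construct the matching testers.

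### B. Meaning of the bound

For a finite tester there are only two cases. If the effects of probability zero have a sum that is positive definite on $\ker P$, then $W_P\asymp\delta$. This happens for only finitely many $P$. Otherwise some $\phi$ is annihilated by all these effects, and $W_P\asymp\delta^2$. This is, in substance, the known dichotomy [3–5]. Theorem 2 describes what lies between the two cases.

The number $x_j$ in (4) specifies how one direction of the kernel is probed. An outcome whose squared overlap with the support is $\delta^{x_j}$ needs weight $\delta^{x_j-b}$ to contribute $\delta^{1+a}$ to $W$. A tester can thus use many accurate outcomes or a few coarse ones, and it can make a different choice in each direction.

**Proposition.** *Let $0<a<1$. If $r=1$ or $am\le1$, then $D(a)=2am$. Otherwise $D(a)>2am$. For $a\le r/(r+1)$,*

$$D(a)=2a\max_{0\le i<m}\ \min\Big\{m+(r-1)i,\ \frac{m-i}{1-a}\Big\}, \tag{5}$$

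*where $i$ runs over integers.*

For pure states, therefore, $D(a)=2a(d-1)$, and part 3 of Theorem 2 attains this value with an exact power law.

For mixed states, combining accurate and coarse outcomes can do strictly better than using one scale. For rank-two states of two qubits, (5) gives $D(2/3)=4$, whereas $2am=8/3$.

Taking $y=x_1$ in (4) shows that $D(a)\le2r(m-1)+2a<2rm$. Hence every tester has order 2 at almost every support.

### C. Relation to risk functions

Suppose that $W_P(\delta)\asymp\delta^u$. Part 1 of Theorem 1 shows that the mean infidelity of maximum likelihood at $\rho$ is $O((\log N/N)^{1/u})$. Part 2, with $\delta=N^{-1/u}$, shows that every estimator has mean infidelity at least $cN^{-1/u}$ at $\rho$ or at a state within infidelity $5N^{-1/u}$ of it. In this sense, every risk exponent between $1/2$ and $1$ occurs for a fixed tester.

### D. Example

A fractional order arises naturally in process tomography. Represent a channel on $\mathbb C^n$ by its normalized Choi state $J$, and let the loss be the infidelity between Choi states. A fixed tester gives densities $\operatorname{Tr}JE_\omega$ with respect to a finite measure $\mu$, where $E_\omega\ge0$ and $\operatorname{Tr}E_\omega=1$. If the tester uses no ancilla, each $E_\omega$ is a product operator.

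For $n=2$, consider the following tester. Send half of a Bell pair through the channel. With probability $1/2$, rotate one qubit by a recorded Haar-random unitary and measure in the Bell basis. Otherwise perform a fixed informationally complete measurement on the pair.

**Theorem 3.**

1. *With this tester, maximum likelihood over qubit channels satisfies $\mathcal E_N\le CN^{32}e^{-cN\delta^{3/2}}$ at every unitary gate, for $\delta\le1/10$.*
2. *For $n=2$, any fixed tester and any estimator consistent on all channels have $R=O(\delta^{3/2-\eta})$ at Haar-almost every unitary gate, for every $\eta>0$.*
3. *If the tester uses no ancilla, or if $n\ge3$, the same statement holds with $R=O(\delta^{2-\eta})$.*

An ancilla thus improves the order for qubit gates, with no adaptation and no knowledge of which gate is intended. The Choi states of these gates form a three-dimensional set. This equals $D(1/2)$ for $d=4$ and $r=1$, so the example saturates Theorem 2.

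## V. Discussion

### A. Finite resolution

Suppose that two testers with the same $\mu$ satisfy $\|E_\omega^{1/2}-E_\omega'^{1/2}\|_2\le\eta$ for all $\omega$. Their Hellinger distances then differ by at most $2\eta\sqrt d$. By Lemma 1, a sufficiently fine finite binning of an infinite tester keeps the same rate, up to constants, as long as $W_P(\delta)\gg\eta^2$. Fractional orders therefore also describe finite experiments, over a range of thresholds set by their resolution.

### B. Choice of the loss function

The effect depends on the sensitivity of the infidelity to small eigenvalues. For the squared Hilbert–Schmidt distance, Lemma 2 and informational completeness give a rate of at least $c\delta$ at every state.

### C. Limitations

We determine orders and do not optimize constants. For $r\ge2$ and $am>1$, we attain $D(a)$ only along a sequence of thresholds. If the order is required at all small thresholds, the largest dimension lies between $2am$ and $D(a)$. Its value in that range remains open.

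## VI. Summary

We expressed the error probability rate of a fixed tester at a rank-deficient state through the integral $W_P$. Its order can take any value in $[1,2]$. The largest dimension of a set of supports of order at most $1+a<2$ is exactly $D(a)$. The order $3/2$ is attained at every unitary qubit gate by one ancilla-assisted tester, and it is optimal at almost every such gate.

## Appendix: Proofs of the theorems

We use the following fact [18, Sec. 3.8].

**(H)** If $s+t\le d$, an $s\times t$ block $B$ of a Haar-random element of $U(d)$ has a bounded Lebesgue density, proportional to $\det(I-BB^\dagger)^{d-s-t}$ on the contractions.

### 1. Six lemmas

First we compare $W_P$ with the Hellinger distance.

**Lemma 1.** *If $\Delta(\sigma,\rho)\ge\delta$, then $h^2(\rho,\sigma)\ge cW_P(\delta)$. Conversely, for a unit vector $\phi\in\ker P$, the state*
$$\sigma_{\phi,\delta}=(1-\delta)\rho+\delta|\phi\rangle\langle\phi|$$
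*has infidelity $\delta$ with $\rho$ and satisfies $h^2\le CW_{P,\phi}(\delta)$.*

**Proof.** By (3), we may assume $h^2<c_1\delta$ for a small constant $c_1$. With respect to the support and kernel of $\rho$, write

$$\sigma=\begin{pmatrix}A&B\\B^\dagger&A'\end{pmatrix}.$$

Then $\|A-\rho\|,\|B\|\le Ch$, so $A\ge\rho/2$ on the support. Put

$$T=\begin{pmatrix}A^{1/2}\\B^\dagger A^{-1/2}\end{pmatrix},\qquad T_0=\begin{pmatrix}\rho^{1/2}\\0\end{pmatrix}.$$

We have $\|T-T_0\|_2\le Ch$. Also $\sigma=TT^\dagger+S$, where the Schur complement $S\ge0$ is supported on $\ker P$.

Since $f=\|A^{1/2}\rho^{1/2}\|_1\ge\operatorname{Tr}T_0^\dagger T$,

$$\delta\le2(1-f)\le\operatorname{Tr}S+\|T-T_0\|_2^2 .$$

For small $c_1$ this gives $\operatorname{Tr}S\ge\delta/2$. Hence $S\ge\frac{\delta}{2d}|\phi\rangle\langle\phi|$ for some unit $\phi\in\ker P$.

Let $\alpha=\|E_\omega^{1/2}T\|_2$ and $q=\operatorname{Tr}SE_\omega$, so that $p_\sigma=\alpha^2+q$. As $\sqrt{p_\rho}=\|E_\omega^{1/2}T_0\|_2$, we have $\|\alpha-\sqrt{p_\rho}\|_{L^2}\le\|T-T_0\|_2$. The map $\alpha\mapsto\sqrt{\alpha^2+q}$ is 1-Lipschitz, so

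$$\int\frac{q^2}{4(p_\rho+q)}\,d\mu\le\int\big(\sqrt{p_\rho+q}-\sqrt{p_\rho}\big)^2d\mu\le\big(h+\|T-T_0\|_2\big)^2\le Ch^2 .$$

The first integrand increases with $q$, and $p_\rho\le\operatorname{Tr}PE_\omega$. Thus $W_P(\delta/2d)\le Ch^2$. The first claim follows because $W_P(\delta)\le4d^2W_P(\delta/2d)$.

For $\sigma_{\phi,\delta}$ we have $f^2=1-\delta$ and

$$h^2\le\int\frac{\delta^2(e_\phi-p_\rho)^2}{p_\rho+\delta e_\phi}\,d\mu\le\delta^2+\int\frac{\delta^2e_\phi^2}{p_\rho+\delta e_\phi}\,d\mu .$$

Now use $p_\rho\ge c\operatorname{Tr}PE_\omega$ and (3). ∎

Second, we bound the error of maximum likelihood by a standard bracketing argument [12].

**Lemma 2.** *Let $\hat\rho_N$ maximize the likelihood over a closed set of states containing $\rho$. Then*
$$\Pr\nolimits_\rho\{h^2(\rho,\hat\rho_N)\ge t\}\le CN^{2d^2}e^{-Nt/2}.$$

**Proof.** Choose an $N^{-2}$-net, in operator norm, inside the set $\{\sigma:h^2(\rho,\sigma)\ge t\}$. It needs at most $(3N^2)^{d^2}$ points. If $\hat\rho_N$ lies in this set, some net point $\sigma$ satisfies

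$$\prod_{i=1}^N\big(p_\sigma(\omega_i)+N^{-2}\big)\ge\prod_{i=1}^Np_\rho(\omega_i).$$

By Markov's inequality for the square root of the ratio, this event has probability at most

$$\Big(\int\sqrt{p_\rho(p_\sigma+N^{-2})}\,d\mu\Big)^N\le\Big(1-\frac t2+\frac{\sqrt d}N\Big)^N .$$

Summing over the net proves the claim. ∎

**Proof of Theorem 1.** Part 1 follows from Lemmas 1 and 2. Let $\phi$ minimize $W_{P,\phi}(\delta)$. Part 2 follows from (2) with $\sigma=\sigma_{\phi,5\delta}$, for which $h^2\le\min\{1,CW_P(\delta)\}$.

For part 3, take $\sigma=\sigma_{\phi,2\delta}$ and put $L=-\log p_\rho$. We use the elementary inequality

$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2 .$$

Since $p_\sigma\le1$, it gives

$$K(\sigma\|\rho)\le C(1+\delta^{-\eta})h^2+C\int_{L>\delta^{-\eta}}(1+L)\,d\mu .$$

By regularity, the last integral is $O(\delta^2)$. Now apply Lemma 1, (3) and (1). ∎

We turn to the dimension bound. The function $(e,p)\mapsto e^2/(p+\delta e)$ is convex and homogeneous. Splitting each effect into its rank-one spectral components can therefore only increase $W_P$. In Lemmas 3 and 4 we accordingly take $\mu$ to be a measure of mass $d$ on unit vectors $v$. Constants in these two lemmas do not depend on $P$.

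Fix $0<a<1$ and an integer $k\ge1$. Put

$$\delta=4^{-k},\qquad X_k=\{b+ai/k:0\le i\le k\},\qquad \mathcal A_k=\{P:W_P(\delta)\ge\delta^{1+a}\}.$$

For $x\in X_k^m$ and $J\subseteq\{1,\dots,m\}$, an $(x,J)$-*box* is a set of the form

$$\{P:\ \|Pf_j\|\le C_0\delta^{x_j/2}\text{ for all }j\in J\},$$

where the $f_j$ are orthonormal and $C_0$ is a large constant depending only on $d$.

**Lemma 3.** *To each $P\in\mathcal A_k$ one can assign a type $x\in X_k^m$ and, for every $J$, a measurable set $G_J(P)$ of tuples $(v_j)_{j\in J}$, with the following properties.*

*(a) $\mu^{\otimes J}(G_J(P))\ge ck^{-m}\prod_{j\in J}\delta^{x_j-b}$.*

*(b) Given $x$, $J$ and a tuple, the $P$ of type $x$ whose set $G_J(P)$ contains that tuple lie in at most $(k+1)^m$ $(x,J)$-boxes.*

**Proof.** Let $Q=I-P$. Let $\ell(v)$ be the smallest of $1,2^{-1},\dots,2^{-k}$ that is at least $\|Pv\|$. Then $\ell(v)^2\le4(\|Pv\|^2+\delta)$. Since $e^2/(p+\delta e)\le e/(p+\delta)$ for $e\le1$, the assumption $P\in\mathcal A_k$ gives

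$$M:=\int\frac{Qvv^\dagger Q}{\ell(v)^2}\,d\mu\ge gQ,\qquad g=\delta^{-b}/4 .$$

We make this integral isotropic. With the inverse taken on $\ker P$, the operator $\Gamma=(gM^{-1})^{1/2}Q$ is a contraction. The vectors $w(v)=\Gamma v/\ell(v)$ satisfy

$$\int ww^\dagger d\mu=gQ,\qquad\|w\|^2\le\delta^{-1}.$$

Thus $d\pi=\|w\|^2d\mu/(mg)$ is a probability measure. Under $\pi$, the unit vector $\hat w=w/\|w\|$ has $\mathbb E\,\hat w\hat w^\dagger=Q/m$.

Draw $v_1,\dots,v_m$ independently from $\pi$. Expanding the determinant in an orthonormal basis of $\ker P$ gives

$$\mathbb E\,|\det(\hat w_1,\dots,\hat w_m)|^2=m!/m^m=:3\kappa .$$

The squared determinant is at most 1, so it is at least $\kappa$ with probability at least $2\kappa$. Moreover, $\pi\{\|w\|^2<\kappa g/d\}\le\kappa/m$. Hence, with probability at least $\kappa$, the squared determinant is at least $\kappa$ and every $\|w_j\|^2$ lies in $[c\delta^{-b},\delta^{-1}]$.

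By pigeonholing, there is an $x\in X_k^m$ such that, with probability at least $\kappa(k+1)^{-m}$, the determinant bound holds and

$$c\delta^{-x_j}\le\|w_j\|^2\le C\delta^{-x_j} \tag{6}$$

for all $j$. This $x$ is the type of $P$.

Let $G_J(P)$ consist of the tuples that satisfy (6) for $j\in J$ and for which the Gram determinant of $(\hat w_j)_{j\in J}$ is at least $\kappa$. Deleting unit vectors does not decrease a Gram determinant. Therefore $\pi^{\otimes J}(G_J(P))\ge\kappa(k+1)^{-m}$. Converting $\pi$ back to $\mu$ by means of (6) proves (a).

For (b), let $V$ be the matrix with columns $v_j/\ell(v_j)$, $j\in J$. Then

$$\Gamma V=(\hat w_j)_{j\in J}\,\operatorname{diag}(\|w_j\|).$$

The first factor has least singular value at least $c$, and $\Gamma$ is a contraction. So the ordered singular values of $V$ dominate the ordered numbers $c\delta^{-x_j/2}$, $j\in J$.

On the other hand, $\|PV\|\le\sqrt m$. The left singular vectors of $V$, labeled according to the ordering of the $x_j$, therefore satisfy $\|Pf_j\|\le C_0\delta^{x_j/2}$. Given the tuple, $V$ depends on $P$ only through the values $\ell(v_j)$. There are at most $(k+1)^m$ choices for these. ∎

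Fourth, we count the supports.

**Lemma 4.** $\dim_H(\limsup_k\mathcal A_k)\le D(a)$.

**Proof.** Fix a type $x$. Let $y$ minimize $\Phi(x,y)/y$ on $[b,1]$, and put

$$\varrho=\delta^{y/2},\qquad J=\{j:x_j-b<ry\}.$$

By (H), the $\varrho$-neighborhood of an $(x,J)$-box has invariant measure at most $C\prod_{j\in J}\delta^{r\min(x_j,y)}$. A ball of radius $\varrho/2$ has measure at least $c\delta^{rmy}$. A $\varrho$-separated subset of a box therefore has at most

$$C\delta^{-rmy}\prod_{j\in J}\delta^{r\min(x_j,y)}$$

points.

Let $\mathcal N$ be a maximal $\varrho$-separated set of projectors of type $x$. Integrate $\sum_{P\in\mathcal N}\mathbf 1_{G_J(P)}$ against $\mu^{\otimes J}$. Bound the integral below by Lemma 3(a), and bound the integrand above by Lemma 3(b). This gives

$$|\mathcal N|\le Ck^{2m}\delta^{-rmy}\prod_{j\in J}\delta^{r\min(x_j,y)-(x_j-b)}
=Ck^{2m}\delta^{-\Phi(x,y)}\le Ck^{2m}\varrho^{-D(a)} .$$

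For the equality, note that $j\notin J$ implies $y\le x_j$, so the $j$th term of $\Phi$ is $ry$.

The balls of radius $\varrho$ about $\mathcal N$ cover all projectors of type $x$, and $\varrho\le2^{-bk}$. Let $s>D(a)$. Summing over types, we cover $\mathcal A_k$ by balls whose radii, raised to the power $s$, sum to at most $Ck^{3m}2^{-bk(s-D(a))}$. This is summable in $k$. Hence the limsup set has zero $s$-dimensional Hausdorff measure. ∎

**Proof of Theorem 2, part 1.** Suppose that $u(P)\le1+a$ and $a<a'<1$. By the monotonicity properties of $W_P$, we have $W_P(4^{-k})\ge4^{-k(1+a')}$ for infinitely many $k$. Lemma 4 bounds the dimension by $D(a')$. The function $D$ is continuous on $[0,1)$, as one sees by rescaling $[b,1]$ to $[0,1]$ in (4). Let $a'\downarrow a$. ∎

Fifth, we construct testers. Write $\mathbb C^d=\mathbb C^r\oplus\mathbb C^m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb C^m$. Let $\nu$ be a probability measure on $[0,1]^{2r}\subset\mathbb C^r$, and let $v_{j,\zeta}$ be the normalization of $(\zeta,\mathbf e_j)$.

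The tester $\Pi[\nu]$ has the effects

$$\frac1{2m}\,v_{j,\zeta}v_{j,\zeta}^\dagger\,d\nu(\zeta),\qquad j=1,\dots,m .$$

Their total $A$ satisfies $A\le I/2$. We complete them with the effects $(I-A)^{1/2}B_i(I-A)^{1/2}$, where $\{B_i\}$ is any finite informationally complete POVM with positive definite effects. The resulting tester is informationally complete.

For $Z=(z_1,\dots,z_m)$ with $z_j\in[0,1]^{2r}$, let $P_Z$ be the projector whose kernel is spanned by the vectors $n_j=(z_j,\mathbf e_j)$. The map $Z\mapsto P_Z$ is a smooth chart, so it is bi-Lipschitz on this cube.

**Lemma 5.** *Put $U_j(\delta)=\int\frac{\delta}{\delta+|z_j-\zeta|^2}\,d\nu(\zeta)$. For the tester $\Pi[\nu]$,*
$$c\,\delta\min_jU_j(\delta)\le W_{P_Z}(\delta)\le C\,\delta\max_jU_j(\delta).$$

**Proof.** We have $P_Z(\zeta,\mathbf e_j)=P_Z(\zeta-z_j,0)$, and $P_Z$ is injective on $\mathbb C^r\oplus0$. Hence $\|P_Zv_{j,\zeta}\|\asymp|\zeta-z_j|$. The positive definite effects contribute $O(\delta^2)$, and $U_j\ge c\delta$. The upper bound now follows from $e^2/(p+\delta e)\le1/(p+\delta)$.

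The Gram matrix of the $n_j$ is at least $I$. So for every unit $\phi\in\ker P_Z$ there is a $j$ with $|\langle n_j|\phi\rangle|\ge m^{-1/2}$. For this $j$, we have $e_\phi\ge c$ whenever $|\zeta-z_j|\le\frac12m^{-1/2}$. The other $\zeta$ contribute only $O(\delta)$ to $U_j$. Thus $\delta U_j\le CW_{P_Z,\phi}(\delta)+C\delta^2$, and (3) absorbs the last term. ∎

**Proof of Theorem 2, part 3.** Let $\mathcal C\subset[0,1]^{2r}$ be the product of $2r$ central Cantor sets of dimension $a/r$, and let $\nu$ be its natural measure. Then $\nu(B(z,t))\asymp t^{2a}$ for $z\in\mathcal C$ and $t\le1$. For $Z\in\mathcal C^m$, summation over dyadic annuli shows that $U_j(\delta)\asymp\delta^a$ and that $P_Z$ is regular. The set $\mathcal C^m$ has dimension $2am$. Apply Lemma 5. ∎

Finally, define an atomic probability measure $\nu_0$. For every $k\ge1$, place mass $4^{-rk}/(k(k+1))$ at each point of the level-$k$ grid $2^{-k}\mathbb Z^{2r}\cap[0,1)^{2r}$, and add the masses from different levels.

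**Lemma 6.** *For the tester $\Pi[\nu_0]$ and $0<a<1$, the regular $P$ with $u(P)\le1+a$ form a set of dimension at least $D(a)$.*

**Proof.** Let $x$ attain the maximum in (4). The ratio $\Phi(x,y)/y$ is nonincreasing on $(0,b]$, so

$$2\Phi(x,y)\ge D(a)\,y\qquad(0<y\le1). \tag{7}$$

We choose $Z$ at random through the binary digits of its real coordinates. Divide the digit positions into consecutive stages of lengths $L_i=i!$, and let $k_i=L_1+\dots+L_i$. In every real coordinate of $z_j$, set a digit to zero if its position within stage $i$ lies in

$$\big((x_j-b)L_i/r,\ x_jL_i\big].$$

Let all other digits be independent fair bits. Denote the law of $Z$ by $\lambda$.

*Order.* Put $\delta=4^{-k_i}$, and note that $k_{i-1}=o(k_i)$. The point $z_j$ is within $C\delta^{x_j/2}$ of a grid point of level $k_{i-1}+\lfloor(x_j-b)L_i/r\rfloor$. That point has mass at least $\delta^{x_j-b+o(1)}$. Hence

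$$U_j(\delta)\ge\delta^{x_j-b+o(1)}\,\delta^{1-x_j}=\delta^{a+o(1)}$$

for every $j$. Lemma 5 gives $u(P_Z)\le1+a$.

*Dimension.* The first $yL_i$ positions of stage $i$ carry at least $2L_i\Phi(x,y)-4rm$ fair bits in total. By (7), the first $k$ positions overall carry at least $D(a)k-o(k)$ fair bits. A dyadic cube of side $2^{-k}$ therefore has $\lambda$-mass at most $2^{-D(a)k+o(k)}$. By the mass distribution principle [19], every set of full $\lambda$-measure has dimension at least $D(a)$.

*Regularity.* Each real coordinate has at least $aL_i/r-2$ fair bits in stage $i$. By the Borel–Cantelli lemma, almost surely it contains both a 0 and a 1 in every sufficiently late stage.

Suppose this holds, and let $k_{i-2}<k\le k_{i-1}$ with $i$ large. Then $z_j$ is at distance at least $2^{-k_i}\ge2^{-k^2}$ from the level-$k$ grid. Average $|\log|z_j-\zeta||^q$ over this grid. The boundedly many nearest points contribute at most $C4^{-rk}k^{2q}$. The rest contribute $O(1)$, by comparison with the Lebesgue integral. These averages are thus bounded in $k$, and $P_Z$ is regular. ∎

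Together with part 1, Lemma 6 proves part 2 of Theorem 2. For $a=0$ there is nothing more to prove, since $D(0)=0$.

### 2. Evaluation of the dimension

**Proof of the Proposition.** The choice $x=(1,\dots,1)$ gives $D(a)\ge2am$.

If $r=1$, then $\Phi(x,1)=am$ for every $x$. If $am\le1$, take $y=\min_jx_j$, which gives

$$\Phi(x,y)\le am-(1-y)\le amy .$$

In both cases $D(a)=2am$.

Now suppose that $r\ge2$ and $am>1$. Take $x=(1-\epsilon,1,\dots,1)$ with $\epsilon>0$ small. The ratio $\Phi/y$ is nonincreasing up to $y=1-\epsilon$ and monotone afterwards. Its values at $y=1-\epsilon$ and $y=1$ are

$$\frac{am-\epsilon}{1-\epsilon}\qquad\text{and}\qquad am+(r-1)\epsilon .$$

Both exceed $am$.

Finally, let $a\le r/(r+1)$, so that $a\le rb$. For $y\in[b,1]$ we then have

$$\Phi(x,y)=\sum_j\big[x_j-b+r(y-x_j)_+\big].$$

Restrict $x$ to the simplex $b\le x_1\le\dots\le x_m\le1$, and put $s=D(a)/2\in(0,rm]$. The function $\Phi(x,y)-sy$ is convex in $y$ and is minimized at $y=x_{\lceil s/r\rceil}$. Its minimum is therefore affine in $x$. This minimum is nonnegative at some point of the simplex, and hence at a vertex. So a vertex attains the maximum in (4).

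At the vertex with $i$ entries equal to $b$ and the rest equal to 1, we have $\Phi=(m-i)a+ri(y-b)$. The ratio $\Phi/y$ is monotone, and evaluating it at $y=b$ and $y=1$ gives (5). ∎

### 3. Unitary gates

**Proof of Theorem 3.** In the magic basis [20], the Choi vectors of qubit gates are, up to phases, the real unit vectors of $\mathbb C^4$. The randomized Bell measurement has effects $vv^T$ with $v$ uniform on $S^3$.

Let $\psi$ be the true Choi vector, and write $v=t\psi+\sqrt{1-t^2}\,v'$. Here $v'$ is uniform on the real unit sphere of $\psi^\perp$ and independent of $t$. For every complex unit vector $\phi\perp\psi$, we have $\mathbb E|\langle v'|\phi\rangle|^2=1/3$, and so $\mathbb E|\langle v'|\phi\rangle|^4\ge1/9$.

The event $t^2\le\delta$ has probability at least $c\sqrt\delta$. On this event the integrand of $W_{P,\phi}$ is at least $\delta e_\phi^2/2$. Thus $W_P(\delta)\ge c\delta^{3/2}$, and Lemmas 1 and 2 prove part 1.

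For the other parts, put $a=1/2$ in part 2 and $a=1$ in part 3. Let $J_U$ be the Choi state of a Haar-random $U$. We claim that for every $0<s<a$, uniformly over the allowed effects $E$,

$$\Pr\{\operatorname{Tr}J_UE\le t\}\le C_st^s. \tag{8}$$

Assume this for the moment, and write $p_U=\operatorname{Tr}J_UE_\omega$. By Fubini's theorem, almost every $U$ satisfies $\int p_U^{-s}d\mu<\infty$ for all $s<a$. Choose a unitary $V$ with $\operatorname{Tr}U^\dagger V=0$. Then $\sigma=(1-2\delta)J_U+2\delta J_V$ is the Choi state of a channel at infidelity $2\delta$ from $J_U$. The inequality $t\log t-t+1\le C_s|t-1|^{1+s}$ gives

$$K(\sigma\|J_U)\le C_s\delta^{1+s}\int p_U^{-s}d\mu .$$

Bahadur's bound (1) then proves parts 2 and 3.

It remains to prove (8). Keeping only a top eigenvector of $E$ gives $\operatorname{Tr}J_UE\ge c|\operatorname{Tr}AU|^2$ for some matrix $A$ with $\|A\|_2=1$. By invariance of Haar measure, we may take $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n\ge0$. In particular, $a_1^2\ge1/n$.

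*No ancilla.* The eigenvector can be taken to be a product vector, so $A$ has rank one. The claim follows because $|U_{11}|^2$ has a bounded density.

*Qubit gates.* Up to a phase, $\operatorname{Tr}AU=a_1\alpha+a_2\bar\alpha$ with $\alpha$ uniform on the unit disc. The real part $(a_1+a_2)\operatorname{Re}\alpha$ has a bounded density. The probability in (8) is therefore $O(\sqrt t)$.

*Dimension $n\ge3$.* Replace $U$ by $U(V\oplus I)$, where $V$ is Haar distributed in $SU(2)$, and condition on $U$. Let $B$ be the upper left $2\times2$ block of $AU$, with singular values $s_1\ge s_2$. Up to a translation and a phase, the trace is distributed as $s_1\alpha+s_2\bar\alpha$. This is uniform on an ellipse of area $\pi(s_1^2-s_2^2)$. Hence

$$\Pr\{|\operatorname{Tr}AU|^2\le t\}\le\mathbb E\min\Big\{1,\frac t{s_1^2-s_2^2}\Big\}. \tag{9}$$

Comparing the eigenvalues of $BB^\dagger$ with its diagonal entries gives

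$$s_1^2-s_2^2\ge|a_1^2\xi_1-a_2^2\xi_2|,\qquad \xi_i=|U_{i1}|^2+|U_{i2}|^2 .$$

The pair $(\xi_1,\xi_2)$ has a bounded density. For $n\ge4$ this follows from (H). For $n=3$, the pair $(1-\xi_1,1-\xi_2)=(|U_{13}|^2,|U_{23}|^2)$ is uniform on a triangle.

Since $a_1^2\ge1/n$, the variable $a_1^2\xi_1-a_2^2\xi_2$ has a density bounded uniformly in $A$. The right side of (9) is thus $O(t\log(e/t))$ for $t\le1$, which proves (8). ∎
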